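# Argument Stability and the Price of Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a universal constant, the worst-case high-probability generalization error of argument-stable algorithms for linear prediction in a Hilbert space. In the bound of Liu, Lugosi, Neu and Tao, the stability parameter is multiplied by $\sqrt{\log(1/\delta)}$. Under the same assumptions, we replace this factor by $1+\log(1/\delta)/\sqrt n$ for the deformed generalization error, and we also find the optimal rate for the ordinary one. The matching lower bounds hold for every sample size, every stability level and every $\delta\le 1/20$. The upper bound is based on a resampling argument that extends to smooth Banach spaces, where it removes a polynomial factor in $n$ from the earlier bound.

## 1. Introduction

An algorithm whose output depends little on any single training example tends to generalize. This principle has been applied to local rules (Devroye & Wagner, 1979), regularization methods (Bousquet & Elisseeff, 2002) and stochastic gradient descent (Hardt et al., 2016; Bassily et al., 2020). If replacing one example changes the loss by at most $\beta$, then the risk $R(h_S)$ of the output exceeds its empirical risk $R_S(h_S)$ by at most $\beta$ in expectation.

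Much work has gone into guarantees that hold with probability $1-\delta$. Let the loss take values in $[0,M]$, let $n$ be the sample size, and write $\Lambda=\log(e/\delta)$. Following Feldman & Vondrák (2018; 2019), Bousquet et al. (2020) obtained a stability term of order $\beta\Lambda\log n$, and Klochkov & Zhivotovskiy (2021) combined it with fast sampling rates. Nguyen-Cung & Nguyen (2026a; 2026b) removed the factor $\log n$, gave a variance-sensitive bound, and showed that $\beta\Lambda$ is optimal under uniform stability alone; see also Liu & Lu (2020) and Dewasurendra (2026).

More can be said when the hypothesis itself is stable. Liu et al. (2017) considered linear predictors in a Hilbert space, features of norm at most $B$, and losses that are $L$-Lipschitz in the prediction. Suppose that replacing one example moves $h_S$ by at most $\alpha$ in norm, and put $\beta=LB\alpha$. Their main result (Theorem 2) states that, for $a>1$, with probability at least $1-2\delta$,
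$$
R(h_S)-\frac{a}{a-1}R_S(h_S)\le 8\beta\sqrt{2\log(2/\delta)}+\frac{(6a+8)M\log(1/\delta)}{3n}. \tag{1}
$$
The left-hand side is called the deformed generalization error.

In this paper we prove, under the same assumptions, that for $a\ge2$, with probability at least $1-\delta$,
$$
R(h_S)-\frac{a}{a-1}R_S(h_S)\le 8\beta+2a\left(\frac{2\beta}{\sqrt n}+\frac Mn\right)\Lambda. \tag{2}
$$
For $1<a<2$, the bound for $a=2$ applies. Thus, for fixed $a$, the stability term keeps its in-expectation order down to failure probabilities as small as $e^{-\sqrt n}$. We also prove matching lower bounds. The table compares our rates with the best earlier ones we know for general argument-stable algorithms. Constants and truncation at $M$ are omitted.

| | $R(h_S)-2R_S(h_S)$ | $R(h_S)-R_S(h_S)$ |
|---|---|---|
| Nguyen-Cung & Nguyen (2026b) | $\beta\Lambda+M\Lambda/n$ | $\beta\Lambda+M\sqrt{\Lambda/n}$ |
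| Liu et al. (2017) | $\beta\sqrt\Lambda+M\Lambda/n$ | $\beta\sqrt\Lambda+M\sqrt{\Lambda/n}$ |
| This paper, upper and lower bounds | $\beta+\beta\Lambda/\sqrt n+M\Lambda/n$ | $\beta+\sqrt{\beta M\Lambda}/n^{1/4}+M\sqrt{\Lambda/n}$ |

The gain can be polynomial in $n$. For $\beta=M/\sqrt n$ and $\Lambda=\sqrt n$, the three bounds on the deformed error have orders $M$, $Mn^{-1/4}$ and $Mn^{-1/2}$.

The proof of (1) bounds the complexity of a ball around $\mathbb Eh_S$ that contains $h_S$ with probability $1-\delta$. In general, such a ball needs radius of order $\alpha\sqrt{n\Lambda}$. We instead choose a random center adapted to the set of samples on which generalization fails. A Gibbs sampler makes this center independent of an i.i.d. part of the sample, and a radius of order $\alpha(\sqrt n+a\Lambda)$ then suffices.

Several ingredients are borrowed. Our change of measure is an exponential mechanism (McSherry & Talwar, 2007). Bassily et al. (2016) and Feldman & Vondrák (2018) used that mechanism to turn expectation bounds into tail bounds. We split transition kernels as in Nummelin (1978). We control the motion of the sampler by the forward–backward martingale decomposition of Lyons & Zheng (1988), which Naor et al. (2006) applied in smooth Banach spaces.

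Section 2 sets up the problem and proves the resampling lemma. Section 3 derives the generalization bounds, and Section 4 proves their optimality in Hilbert spaces. Section 5 treats two examples, and Section 6 lists what remains open.

## 2. Argument Stability and Resampling

Let $H$ be a subset of a separable Banach space $(\mathfrak B,\|\cdot\|)$. An example is a pair $z=(x,y)$, where $y$ is real and $x$ belongs to the dual space, with norm $\|\cdot\|_*$. An algorithm is a measurable map from an i.i.d. sample $S=(Z_1,\dots,Z_n)$ to a hypothesis $h_S\in H$. We write
$$
R(h)=\mathbb E\,\ell(h,Z),\qquad R_S(h)=\frac1n\sum_{i=1}^n\ell(h,Z_i).
$$
Throughout, we assume that for almost every $z=(x,y)$ and all $h,h'\in H$,
$$
\|x\|_*\le B,\qquad 0\le\ell(h,z)\le M,\qquad |\ell(h,z)-\ell(h',z)|\le L|\langle h-h',x\rangle|. \tag{3}
$$
The loss need not be convex or differentiable. Let $S^i$ denote $S$ with $Z_i$ replaced by an independent copy.

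**Definition 1 (Argument Stability).** An algorithm is $(\alpha_1,\dots,\alpha_n)$-argument stable if $\|h_S-h_{S^i}\|\le\alpha_i$ almost surely for every $i$. We put
$$
\alpha=\max_i\alpha_i,\qquad \bar\alpha=\Big(\frac1n\sum_{i=1}^n\alpha_i^2\Big)^{1/2},\qquad \beta=LB\alpha .
$$

When all the $\alpha_i$ are equal, this is the uniform argument stability of Liu et al. (2017). For $a\in(1,\infty]$, define
$$
\theta=1-\frac1a,\qquad G_a=\theta R(h_S)-R_S(h_S).
$$
The deformed generalization error is $G_a/\theta$, and the ordinary one is $G_\infty$. Note that $G_a$ is nondecreasing in $a$.

**Definition 2 (Smooth Space).** For $D\ge1$, the space $\mathfrak B$ is $(2,D)$-smooth if $\|h+g\|^2+\|h-g\|^2\le2\|h\|^2+2D^2\|g\|^2$ for all $h,g\in\mathfrak B$.

In a Hilbert space one can take $D=1$. We write $\|F\|_{L_2}=(\mathbb E\|F\|^2)^{1/2}$. The following fact is standard (see Pinelis, 1994), and we include its short proof.

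**Proposition 1.** *If $F_1,\dots,F_k$ are finitely valued martingale differences in a $(2,D)$-smooth space, then $\|\sum_iF_i\|_{L_2}^2\le D^2\sum_i\|F_i\|_{L_2}^2$.*

*Proof.* The function $\psi(t)=\|h+tg\|^2-D^2t^2\|g\|^2$ is continuous and midpoint concave, hence concave. Let $J_h$ be a subgradient of $\|\cdot\|^2$ at $h$. For $t>0$,
$$
\psi(1)-\psi(0)\le\frac{\psi(0)-\psi(-t)}t\le J_h(g)+D^2t\|g\|^2 .
$$
Letting $t\to0$ gives $\|h+g\|^2\le\|h\|^2+J_h(g)+D^2\|g\|^2$. Apply this with $h=\sum_{j<i}F_j$ and $g=F_i$. The linear term has mean zero, and induction on $i$ finishes the proof. ∎

We now state the key lemma, on the finite product $[m]^n$ with the Hamming distance $d$. It couples a point of an arbitrary set $A$ with independent uniform coordinates, and provides a center that is independent of those coordinates.

**Lemma 1.** *Let $\mathfrak B$ be $(2,D)$-smooth, and let $h:[m]^n\to\mathfrak B$ change by at most $\alpha_i$ in norm when coordinate $i$ changes. Let $1<a<\infty$, and let $A\subseteq[m]^n$ satisfy $|A|\ge\delta m^n$.*

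*There is a random pair $(W,V)\in[m]^n\times A$ with $\mathbb E\,d(W,V)\le a\Lambda$ and the following property. For every $I\subseteq[n]$, the pair can be coupled with finitely valued random variables $h^\circ\in\mathfrak B$ and $(\xi_i,U_i)_{i\in I}$ so that:*

1. *$h^\circ$, the $\xi_i$ and the $U_i$ are mutually independent, each $\xi_i$ is Bernoulli$(\theta)$, and each $U_i$ is uniform on $[m]$;*
2. *$W_i=U_i$ whenever $i\in I$ and $\xi_i=1$;*
3. *$\|h(V)-h^\circ\|_{L_2}\le2D\big(\sum_{i\in I}\alpha_i^2\big)^{1/2}+a\alpha\Lambda$.*

*Proof.* **The pair.** Let $W$ have the distribution
$$
\mu(w)=\frac{\theta^{d(w,A)}}{\sum_{w'}\theta^{d(w',A)}},
$$
and let $V$ be a point of $A$ nearest to $W$, with ties broken by a fixed rule. The denominator is at least $|A|$, and $\theta^{-1}\ge e^{1/a}$. Hence
$$
\mathbb E\,e^{d(W,V)/a}\le\mathbb E\,\theta^{-d(W,A)}\le\frac{m^n}{|A|}\le\frac1\delta .
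$$
The function $\log^2$ is increasing and concave on $[e,\infty)$, so Jensen's inequality gives $\mathbb E(1+d(W,V)/a)^2\le\Lambda^2$. Consequently,
$$
\|d(W,V)\|_{L_2}\le a\Lambda,\qquad \|h(V)-h(W)\|_{L_2}\le a\alpha\Lambda. \tag{4}
$$

**The coupling.** Let $\mu_i(\cdot\mid w_{-i})$ be the conditional distribution under $\mu$ of coordinate $i$ given the others. Changing one coordinate changes $d(\cdot,A)$ by at most one, so
$$
\mu_i(j\mid w_{-i})\ge\theta/m\qquad\text{for all }i,j,w. \tag{5}
$$
Relabel the coordinates so that $I=\{1,\dots,k\}$. Draw $W^0\sim\mu$ and, independently, the variables $\xi_i,U_i$. For $i=1,\dots,k$, obtain $W^i$ from $W^{i-1}$ by redrawing coordinate $i$ as follows. If $\xi_i=1$, set it to $U_i$. Otherwise draw it, using fresh randomness, from
$$
\frac{\mu_i(\cdot\mid W^{i-1}_{-i})-\theta/m}{1-\theta},
$$
which is a probability distribution by (5).

Given $W^0,\dots,W^{i-1}$, the new coordinate has distribution $\mu_i(\cdot\mid W^{i-1}_{-i})$. Thus $(W^i)$ is a Markov chain, every $W^i$ has distribution $\mu$, and every pair $(W^{i-1},W^i)$ is exchangeable. We realize $W$ as $W^k$ and put $h^\circ=h(W^0)$. Property 1 holds by construction. Property 2 holds because each coordinate in $I$ is redrawn only once.

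**The distance traveled.** Let $g_i$ be the conditional mean of $h$ under $\mu$, given that the coordinates other than $i$ equal $W^{i-1}_{-i}=W^i_{-i}$. Define
$$
F_i=h(W^i)-g_i,\qquad F_i'=h(W^{i-1})-g_i .
$$
Both vectors have norm at most $\alpha_i$, and
$$
h(W^k)-h(W^0)=\sum_{i=1}^kF_i-\sum_{i=1}^kF_i' .
$$
The vector $F_i$ is a function of $W^i$ and satisfies $\mathbb E[F_i\mid W^0,\dots,W^{i-1}]=0$. The vector $F_i'$ is a function of $W^{i-1}$, and the Markov property and exchangeability give
$$
\mathbb E[F_i'\mid W^i,\dots,W^k]=\mathbb E[F_i'\mid W^i]=0 .
$$
So $F_1,\dots,F_k$ and $F_k',\dots,F_1'$ are both martingale difference sequences. Applying Proposition 1 to each yields
$$
\|h(W)-h^\circ\|_{L_2}\le2D\Big(\sum_{i\in I}\alpha_i^2\Big)^{1/2}.
$$
Together with (4), this proves property 3. ∎

## 3. Rademacher Complexity and Generalization Bound

The geometry of the features enters through
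$$
\tau_k=\sup_{\|x_1\|_*,\dots,\|x_k\|_*\le1}\ \frac1k\Big(\mathbb E\Big\|\sum_{i=1}^k\sigma_ix_i\Big\|_*^2\Big)^{1/2},
$$
where the $\sigma_i$ are independent uniform signs. This quantity bounds the Rademacher complexity of the unit ball on $k$ examples with features of norm at most one. In a Hilbert space, $\tau_k=k^{-1/2}$.

**Theorem 1.** *Let $\mathfrak B$ be $(2,D)$-smooth, assume (3), and let the algorithm be $(\alpha_1,\dots,\alpha_n)$-argument stable. For every $1<a<\infty$, $k\in[n]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
G_a\le2LB\,\tau_k\big(2D\bar\alpha\sqrt k+a\alpha\Lambda\big)+\frac{aM\Lambda}n. \tag{6}
$$

The proof uses a version of symmetrization and contraction (Ledoux & Talagrand, 1991; Meir & Zhang, 2003) in which the radius is controlled only in mean square.

**Lemma 2.** *Let $h^\circ,(\xi_1,\zeta_1),\dots,(\xi_k,\zeta_k)$ be independent and finitely valued, where $h^\circ\in\mathfrak B$, $\xi_i\in\{0,1\}$, and the examples $\zeta_i=(x_i,y_i)$ satisfy (3). For fixed $h$, put $f_i(h)=\xi_i\ell(h,\zeta_i)$ and $\bar f_i(h)=\mathbb Ef_i(h)$. Then every finitely valued random $\hat h\in H$, however it depends on these variables, satisfies*
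$$
\mathbb E\,\frac1k\sum_{i=1}^k\big(\bar f_i(\hat h)-f_i(\hat h)\big)\le2LB\,\tau_k\,\|\hat h-h^\circ\|_{L_2}.
$$

*Proof.* All maxima are over the finite range of $\hat h$. For $\lambda>0$, the left-hand side is at most $\lambda\|\hat h-h^\circ\|_{L_2}^2+Q$, where
$$
Q=\mathbb E\max_h\Big[\frac1k\sum_i\big(\bar f_i(h)-f_i(h)\big)-\lambda\|h-h^\circ\|^2\Big].
$$
Condition on $h^\circ$ and symmetrize with independent copies of the $f_i$, assigning half of the penalty to each of the two resulting sums. This gives
$$
Q\le\mathbb E\max_h\Big[\frac2k\sum_i\sigma_if_i(h)-\lambda\|h-h^\circ\|^2\Big].
$$
For any function $\Psi$,
$$
\begin{aligned}
\mathbb E_{\sigma_i}\max_h[\Psi(h)+\sigma_if_i(h)]
&=\tfrac12\max_{h,h'}\big[\Psi(h)+\Psi(h')+f_i(h)-f_i(h')\big]\\
&\le\tfrac12\max_{h,h'}\big[\Psi(h)+\Psi(h')+L|\langle h-h',x_i\rangle|\big]\\
&=\mathbb E_{\sigma_i}\max_h\big[\Psi(h)+\sigma_iL\langle h-h^\circ,x_i\rangle\big],
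\end{aligned}
$$
where the absolute value is dropped by symmetry in $h$ and $h'$. Applying this for each $i$ in turn,
$$
Q\le\mathbb E\sup_{r\ge0}\Big[\frac{2Lr}k\Big\|\sum_i\sigma_ix_i\Big\|_*-\lambda r^2\Big]\le\frac{L^2B^2\tau_k^2}\lambda .
$$
Taking the infimum over $\lambda$ proves the lemma. ∎

*Proof of Theorem 1.* Let $t$ be the right-hand side of (6). We first prove the bound on a finite array and then pass to the limit.

Draw i.i.d. examples $Z_{ij}$, for $i\in[n]$ and $j\in[m]$. For $w\in[m]^n$, put $S(w)=(Z_{1w_1},\dots,Z_{nw_n})$ and $h(w)=h_{S(w)}$. If $w$ and $w'$ differ exactly in coordinate $i$, then $(S(w),S(w'))$ is distributed as $(S,S^i)$. There are finitely many such pairs. Hence, almost surely, the map $h(\cdot)$ satisfies the assumption of Lemma 1 and every entry of the array satisfies (3). Fix such an array, and define
$$
\hat R_i(h)=\frac1m\sum_{j=1}^m\ell(h,Z_{ij}),\qquad \hat R=\frac1n\sum_{i=1}^n\hat R_i,
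$$
$$
A=\big\{w:\ \theta\hat R(h(w))-R_{S(w)}(h(w))>t\big\}.
$$

Suppose that $|A|\ge\delta m^n$. Take $(W,V)$ from Lemma 1 and put $\hat h=h(V)$. We have $V\in A$ and $|R_{S(V)}(\hat h)-R_{S(W)}(\hat h)|\le M\,d(W,V)/n$. Therefore
$$
t<\frac1n\sum_{i=1}^nb_i+\frac{aM\Lambda}n,\qquad\text{where } b_i=\mathbb E\big[\theta\hat R_i(\hat h)-\ell(\hat h,Z_{iW_i})\big]. \tag{7}
$$
The numbers $b_i$ depend only on the distribution of $(W,V)$, so they may be evaluated in any of the couplings of Lemma 1.

Fix $I\subseteq[n]$ with $|I|=k$ and use the corresponding coupling. Since the loss is nonnegative, property 2 gives
$$
\ell(\hat h,Z_{iW_i})\ge\xi_i\,\ell(\hat h,Z_{iU_i})\qquad(i\in I).
$$
By property 1, Lemma 2 applies with $\zeta_i=Z_{iU_i}$, and then $\bar f_i=\theta\hat R_i$. Using property 3, we obtain
$$
\frac1k\sum_{i\in I}b_i\le2LB\,\tau_k\Big(2D\Big(\sum_{i\in I}\alpha_i^2\Big)^{1/2}+a\alpha\Lambda\Big).
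$$
Average over all $I$ of size $k$. The left-hand side becomes $\frac1n\sum_ib_i$, and the average of the square roots is at most $\bar\alpha\sqrt k$. Then (7) gives $t<t$, a contradiction. So $|A|<\delta m^n$ almost surely.

Finally, let $w$ be uniform on $[m]^n$ and independent of the array. Then $S(w)$ is distributed as $S$. Given $w$ and $S(w)$, the other $n(m-1)$ entries are i.i.d. examples, so
$$
\mathbb E\big|\hat R(h(w))-R(h(w))\big|\le\frac Mm+\frac M{\sqrt{nm}} .
$$
Letting $m\to\infty$ gives $\mathbb P(G_a>t+\varepsilon)\le\delta$ for every $\varepsilon>0$, which proves the theorem. ∎

Our main upper bound is the Hilbert space case. Put
$$
\Gamma=\Big(\frac{2\beta}{\sqrt n}+\frac Mn\Big)\Lambda .
$$

**Theorem 2.** *Let $\mathfrak B$ be a Hilbert space, assume (3), and let the algorithm be $(\alpha_1,\dots,\alpha_n)$-argument stable. For every $1<a<\infty$ and $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$:*
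$$
G_a\le4LB\bar\alpha+a\Gamma, \tag{8}
$$
$$
R(h_S)-R_S(h_S)\le4LB\bar\alpha+2\sqrt{M\Gamma}. \tag{9}
$$

*Proof.* Inequality (8) is Theorem 1 with $k=n$, $D=1$ and $\tau_n=n^{-1/2}$. Inequality (9) is trivial if $\Gamma\ge M$. Otherwise, use $G_\infty\le G_a+M/a$ and apply (8) with $a=\sqrt{M/\Gamma}$. ∎

For $a\ge2$, dividing (8) by $\theta\ge1/2$ and using $\bar\alpha\le\alpha$ gives (2). Applying (9) to the loss $M-\ell$ gives the same bound for $R_S(h_S)-R(h_S)$.

Outside Hilbert spaces, it pays to resample fewer coordinates.

**Corollary 1.** *In the setting of Theorem 1, suppose that $\tau_k\le C_pk^{1/p-1}$ for all $k$, as holds with some $C_p$ when the dual space has type $p\in[1,2]$. Then, with probability at least $1-\delta$,*
$$
G_a\le9C_pD\beta\max\Big\{(a\Lambda)^{2/p-1},\ \frac{a\Lambda}{n^{1-1/p}}\Big\}+\frac{aM\Lambda}n .
$$

*Proof.* If $(a\Lambda)^2\le n$, take $k=\lceil(a\Lambda)^2\rceil\le2(a\Lambda)^2$. The first term of (6) is then at most $6C_pD\beta k^{1/p-1/2}\le9C_pD\beta(a\Lambda)^{2/p-1}$. Otherwise take $k=n$ and use $\sqrt n\le a\Lambda$. ∎

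The corresponding term in Theorem 1 of Liu et al. (2017) has order $C_pD\beta\sqrt\Lambda\,n^{1/p-1/2}$. For fixed $a$ and $\delta$, Corollary 1 removes the factor $n^{1/p-1/2}$.

## 4. Random Coding and Lower Bound

For $a\in[2,\infty]$, define
$$
\Phi(a)=\min\Big\{M,\ \beta+\min\big\{a\Gamma,\sqrt{M\Gamma}\big\}\Big\}.
$$
Since $G_a\le G_\infty\le M$, Theorem 2 shows that $G_a\le4\Phi(a)$ with probability at least $1-\delta$. This rate cannot be improved for any choice of the parameters below.

**Theorem 3.** *There is a universal constant $c>0$ with the following property. Let $n\ge1$, $L,B,M,\alpha>0$, $a\in[2,\infty]$ and $0<\delta\le1/20$. There exist a problem in a Euclidean space satisfying (3), with a convex loss, and a deterministic, permutation-invariant, $(\alpha,\dots,\alpha)$-argument stable algorithm such that*
$$
\mathbb P\big(G_a\ge c\,\Phi(a)\big)>\delta .
$$

The first two constructions in the proof are standard. The third uses a random codebook in the manner of Shannon (1948). The algorithm outputs the codeword that overfits most, scaled by its lead over the runner-up. A similar lead serves as a distance to instability in private model selection (Thakurta & Smith, 2013).

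*Proof.* By rescaling, we may assume $L=B=1$, so that $\beta=\alpha$. We use $H=[0,M]^N$, features in $\{0,e_1,\dots,e_N\}$, labels in $\{0,M\}$, and the loss $|\langle h,x\rangle-y|$. Then (3) holds.

Put $u=\log(1/\delta)\ge\log20$, so that $\Lambda\le2u$. The letter $c$ denotes positive universal constants. Call a value $t$ *attainable* if some problem and algorithm of the required kind give $\mathbb P(G_a\ge t)>\delta$. In Steps 1–3, $a\ge2$ is finite.

**Step 1: $c\min\{M,\beta\}$ is attainable.** Let $N=2n$, let $X$ be uniform on $e_1,\dots,e_N$, and let $Y=0$. Output $h_S=\rho\mathbf 1_T$, where $T$ is the set of indices absent from the sample and $\rho=\min\{M,\beta/\sqrt2\}$. One replacement changes at most two coordinates, so the algorithm is stable. Since $R_S(h_S)=0$ and $R(h_S)\ge\rho/2$, we always have $G_a\ge\rho/4$.

**Step 2: $c\min\{M/a,\ aMu/n\}$ is attainable.** Let $X=0$, $h_S=0$ and $Y/M\sim\text{Bernoulli}(q)$, where
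$$
q=\min\Big\{\frac12,\frac{a^2u}{120n}\Big\}.
$$
Put $q'=(1-2/a)q$, and let $\mathcal E$ be the event that at most $nq'$ labels are nonzero. On $\mathcal E$ we have $G_a\ge Mq/a$.

Greenberg & Mohri (2014) proved that a binomial variable with $n$ trials and success probability greater than $1/n$ is at least its mean with probability greater than $1/4$. Applied to the number of zero labels, this gives $\mathbb P_{q'}(\mathcal E)\ge1/4$. (The cases $n=1$ and $q'=0$ are immediate.) By the Cauchy–Schwarz inequality,
$$
\frac1{16}\le\mathbb P_q(\mathcal E)\Big(1+\frac{(q-q')^2}{q(1-q)}\Big)^n\le\mathbb P_q(\mathcal E)\,e^{8nq/a^2}\le\mathbb P_q(\mathcal E)\,e^{u/15}.
$$
Since $\frac{14}{15}\log20>\log16$, it follows that $\mathbb P_q(\mathcal E)>e^{-u}$.

**Step 3: $c\min\{M/a,\ a\beta u/\sqrt n\}$ is attainable.** Put $\kappa=n/a^2$. We may assume $u\le\kappa$, since otherwise Step 2 attains $cM/a$. Define
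$$
N=\begin{cases}2n,&a\le25,\\ \lceil288\kappa\rceil,&a>25.\end{cases}
$$
In both cases $\kappa\le N\le1250\kappa$. We may also assume $u\ge10\sqrt N$. Otherwise $a\beta u/\sqrt n=\beta u/\sqrt\kappa$ is at most a constant times $\beta$, and Step 1 suffices. These two assumptions imply $100\le u\le N\le u^2/100$.

Let $X$ be uniform on $e_1,\dots,e_N$ and let $Y=0$. Let $\nu_j$ count the occurrences of $e_j$ in $S$, and define the score of a set $T\subseteq[N]$ by
$$
s_T=\sum_{j\in T}\Big(\frac{\theta n}N-\nu_j\Big).
$$
If $h_S=\rho\mathbf 1_T$, then $G_a=\rho s_T/n$. One replacement changes each score by at most $1$.

*Some set has a large score.* We claim that
$$
\mathbb P\Big(\max_Ts_T\ge\frac n{2a}\Big)\ge\frac1{16}. \tag{10}
$$
If $a\le25$, the set of absent indices always has score at least $\theta n/2\ge n/(2a)$.

If $a>25$, then $2\le N\le n/2$, and the variance $v$ of $\nu_j$ satisfies $v\ge n/(2N)\ge1$. The fourth central moment of $\nu_j$ is at most $v+3v^2\le4v^2$, so Hölder's inequality gives $\mathbb E|\nu_j-n/N|\ge\sqrt v/2$. Thus $\Sigma=\sum_j|\nu_j-n/N|$ satisfies $\mathbb E\Sigma\ge N\sqrt v/2$ and $\mathbb E\Sigma^2\le N^2v$. By the Paley–Zygmund inequality, $\Sigma\ge N\sqrt v/4$ with probability at least $1/16$. On that event, the set $T=\{j:\nu_j<n/N\}$ has
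$$
s_T\ge\frac\Sigma2-\frac na\ge\sqrt{\frac{nN}{128}}-\frac na\ge\frac n{2a}.
$$
This proves (10).

*The algorithm.* Given a codebook $T_1,\dots,T_K\subseteq[N]$, put $T_0=\emptyset$ and define
$$
\gamma_r=\Big(s_{T_r}-\max_{0\le r'\le K,\ r'\ne r}s_{T_{r'}}\Big)_+,\qquad
h_S=\sum_{r=1}^K\min\Big\{M,\frac{\beta\gamma_r}{4\sqrt N}\Big\}\mathbf 1_{T_r}.
$$
At most one $\gamma_r$ is positive, so $h_S\in H$. One replacement changes each $\gamma_r$ by at most $2$, and it changes at most two terms of the sum. Since $\|\mathbf 1_{T_r}\|\le\sqrt N$, the output moves by at most $\beta$. So every codebook gives a stable algorithm.

*The codebook.* Independently of $S$, choose $K$ uniformly from $\{2^0,2^1,\dots,2^N\}$, and let $T_1,\dots,T_K$ be independent uniform subsets of $[N]$. Put
$$
J=\lceil2N/u\rceil\le3N/u,\qquad g=\frac n{4aJ},\qquad t_j=\frac n{4a}+jg\quad(0\le j\le J).
$$
Fix a sample in the event of (10), and let $\pi_j$ be the probability that a uniform subset has score at least $t_j$. Then $1\ge\pi_0\ge\dots\ge\pi_J\ge2^{-N}$. Hence some $j<J$ satisfies
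$$
\pi_{j+1}\ge2^{-N/J}\pi_j\ge e^{-u/2}\pi_j .
$$
With probability $1/(N+1)$, the size $K$ satisfies $1/2<K\pi_j\le1$. For this $K$, the probability that one codeword scores at least $t_{j+1}$ and all the others score below $t_j$ is
$$
K\pi_{j+1}(1-\pi_j)^{K-1}\ge\frac{e^{-u/2}}{2e}.
$$
The leading codeword then has score at least $n/(4a)$ and lead at least $g$. Since $g\ge a\kappa u/(12N)\ge au/15000$ and $\sqrt N\le\sqrt{1250\,n}/a$, we get
$$
G_a\ge\frac1{4a}\min\Big\{M,\frac{\beta g}{4\sqrt N}\Big\}\ge c\min\Big\{\frac Ma,\frac{a\beta u}{\sqrt n}\Big\}. \tag{11}
$$
Over the sample and the codebook, (11) therefore holds with probability at least
$$
\frac{e^{-u/2}}{32e(N+1)}>e^{-u},
$$
where we used $N\le u^2/100$ and $u\ge100$. By averaging, some fixed codebook achieves (11) with probability greater than $\delta$ over the sample.

**Step 4: combining the bounds.** Taking the best of the three constructions attains $c\min\{M/a,\ \beta+a\Gamma\}$ for each finite $a\ge2$. Now let $a\in[2,\infty]$. Since $G_a\ge G_b$ for $b\le a$, the value $c\min\{M/b,\ \beta+b\Gamma\}$ is attainable for every finite $b\in[2,a]$.

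If $\Gamma>M/4$, then $b=2$ attains $cM/2$. Otherwise, $b=\min\{a,\sqrt{M/\Gamma}\}$ attains $c\min\{a\Gamma,\sqrt{M\Gamma}\}$, while $b=2$ attains $\frac c2\min\{M,\beta\}$. The larger of these two values is at least $\frac c4\Phi(a)$. ∎

## 5. Applications

Theorem 2 uses nothing about an algorithm except its stability, so it covers inexact solvers and nonsmooth iterative methods. In this section, $H$ is a closed convex subset of a Hilbert space, (3) holds, and the loss is convex in $h$. The two stability estimates below are known, and we recall their proofs.

### 5.1. Approximate Empirical Risk Minimization

**Corollary 2.** *Let $\lambda>0$, and let $h_S$ be any measurable $\varepsilon$-minimizer of $R_S(h)+\lambda\|h\|^2$ over $H$. Then, for $a\ge2$, inequality (2) holds with probability at least $1-\delta$, with*
$$
\beta=\frac{L^2B^2}{\lambda n}+2LB\sqrt{\varepsilon/\lambda}.
$$

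*Proof.* We follow Bousquet & Elisseeff (2002). Let $h_S^*$ be the exact minimizer. The objective at $h\in H$ exceeds its minimum by at least $\lambda\|h-h_S^*\|^2$. Hence $\|h_S-h_S^*\|\le\sqrt{\varepsilon/\lambda}$. Adding the same growth inequality for $S$ and for $S^i$ gives
$$
2\lambda\|h_S^*-h_{S^i}^*\|^2\le\frac{2LB}n\|h_S^*-h_{S^i}^*\|.
$$
So Theorem 2 applies with $\alpha_i=LB/(\lambda n)+2\sqrt{\varepsilon/\lambda}$. ∎

### 5.2. Stochastic Subgradient Descent

Starting from a fixed $h_1\in H$, let $h_{t+1}=\Pi_H(h_t-\eta_tg_t)$ for $t=1,\dots,T$. Here $\Pi_H$ is the projection onto $H$, and $g_t$ is a subgradient of $\ell(\cdot,Z_{i_t})$ at $h_t$ with norm at most $LB$. The indices and step sizes are independent of $S$, and we condition on them. The output is any fixed convex combination of the iterates.

**Corollary 3.** *The bounds of Theorem 2 hold for this algorithm with*
$$
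\alpha_i=2LB\Big(\sum_t\eta_t^2\Big)^{1/2}+4LB\sum_{t:\,i_t=i}\eta_t .
$$
*In particular, after $n$ passes through the data with step size $M/(L^2B^2n^{3/2})$, with probability at least $1-\delta$,*
$$
R(h_S)-2R_S(h_S)\le\frac{48M}{\sqrt n}+\frac{52M\log(e/\delta)}n .
$$

*Proof.* We follow Bassily et al. (2020). Let $\Delta_t$ be the distance between the iterates on $S$ and on $S^i$. Monotonicity of subgradients and nonexpansiveness of the projection give
$$
\Delta_{t+1}^2\le\Delta_t^2+4L^2B^2\eta_t^2+4LB\eta_t\Delta_t\mathbf 1\{i_t=i\}.
$$
Thus $\Delta=\max_t\Delta_t$ satisfies $\Delta^2\le4L^2B^2\sum_t\eta_t^2+4LB\Delta\sum_{t:i_t=i}\eta_t$, which implies $\Delta\le\alpha_i$. In the special case, $\beta=6M/\sqrt n$, and we apply (2) with $a=2$. ∎

For this method, a sample size of order $\varepsilon^{-2}+\varepsilon^{-1}\Lambda$ ensures a deformed error of at most $\varepsilon M$. Bound (1) requires order $\varepsilon^{-2}\Lambda$.

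## 6. Conclusion

Theorems 2 and 3 show that, in Hilbert spaces, the worst-case $(1-\delta)$-quantile of $G_a$ has order $\min\{M,\ \beta+\min\{a\Gamma,\sqrt{M\Gamma}\}\}$ for all $a\in[2,\infty]$ and $\delta\le1/20$. Apart from the additive term $\beta$, an argument-stable algorithm behaves in the worst case like a fixed hypothesis whose loss has range $M+\beta\sqrt n$ in Bernstein's inequality.

Two questions remain. We have proved optimality only in Hilbert spaces, and we do not know whether the factor $(a\Lambda)^{2/p-1}$ in Corollary 1 is necessary for $p<2$. We have also not determined the best constant in front of $\beta$ in Theorem 2.

## References

Bassily, R., Feldman, V., Guzmán, C., and Talwar, K. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*, 2020.

Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U., and Ullman, J. Algorithmic stability for adaptive data analysis. *STOC*, 2016.

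Bousquet, O. and Elisseeff, A. Stability and generalization. *Journal of Machine Learning Research*, 2, 2002.

Bousquet, O., Klochkov, Y., and Zhivotovskiy, N. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.

Devroye, L. and Wagner, T. Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Transactions on Information Theory*, 25, 1979.

Dewasurendra, P. The sharp tail of uniform stability. arXiv:2608.24098, 2026.

Feldman, V. and Vondrák, J. Generalization bounds for uniformly stable algorithms. *NeurIPS*, 2018.

Feldman, V. and Vondrák, J. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*, 2019.

Greenberg, S. and Mohri, M. Tight lower bound on the probability of a binomial exceeding its expectation. *Statistics & Probability Letters*, 86, 2014.

Hardt, M., Recht, B., and Singer, Y. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

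Klochkov, Y. and Zhivotovskiy, N. Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. *NeurIPS*, 2021.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Liu, Q. and Lu, Z. A tight lower bound for uniformly stable algorithms. arXiv:2012.13326, 2020.

Liu, T., Lugosi, G., Neu, G., and Tao, D. Algorithmic stability and hypothesis complexity. *ICML*, 2017. arXiv:1702.08712.

Lyons, T. and Zheng, W. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158, 1988.

McSherry, F. and Talwar, K. Mechanism design via differential privacy. *FOCS*, 2007.

Meir, R. and Zhang, T. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4, 2003.

Naor, A., Peres, Y., Schramm, O., and Sheffield, S. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Mathematical Journal*, 134, 2006.

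Nguyen-Cung, T. and Nguyen, B. T. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026a.

Nguyen-Cung, T. and Nguyen, B. T. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026b.

Nummelin, E. A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 43, 1978.

Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.

Shannon, C. E. A mathematical theory of communication. *Bell System Technical Journal*, 27, 1948.

Thakurta, A. and Smith, A. Differentially private feature selection via stability arguments, and the robustness of the Lasso. *COLT*, 2013.
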